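# On Queue-Size Scaling for Switched Networks with Regular Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected total queue size in single-hop switched networks with independent Bernoulli arrivals. Suppose that the arrival rates are at most $\rho\nu$, where $\rho<1$ and $\nu$ is an achievable vector of service rates. We show that under the oldest-cell-first policy, the time-average expected total queue size is $O\big(R(\nu)(1-\rho)^{-1}\log\frac{2}{1-\rho}\big)$. The static quantity $R(\nu)$ measures how large a random batch of packets must be before service at rate $\nu$ can be drawn from it. It never exceeds the number of queues, and we bound it independently of that number when $\nu$ is the mean of a spread distribution on schedules.

As an application, consider a switch in which every packet needs one port on each of $r$ sides, with $n$ ports per side. For fixed $r$, equal port loads, and nearly uniform rates, the optimal total queue size is $n/(1-\rho)$, up to a factor $O\big(\log^3\frac2{1-\rho}\big)$, for all $\rho\ge1/2$. The classical bound is $O(n^r/(1-\rho))$. For $r\geq 4$, we show that the $n/(1-\rho)$ scaling fails for some non-uniform rates. The policy solves a maximum-weight problem in every slot, which is NP-hard when $r\ge3$.

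## 1. Introduction

A switched network is a collection of queues, together with a list of the subsets of queues that may be served simultaneously. The best known example is the $n\times n$ input-queued switch, whose allowed subsets are matchings. Stability of such networks is well understood [17]. The size of their queues is much less so, especially when the network is both large and heavily loaded.

Write $\varepsilon=1-\rho$, where $\rho$ is the load factor. With $N$ queues, a quadratic Lyapunov argument gives an $O(N/\varepsilon)$ bound on the expected total queue size under a suitably weighted Maximum-Weight policy. Shah, Walton, and Zhong [15] obtained a bound in which the coefficient of $1/\varepsilon$ counts the facets of the capacity region, with an additive term of order at least $N$. Maximal scheduling can give delays that do not grow with the network, but only at reduced loads [8].

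Much more is known for the input-queued switch, where the conjectured scaling is $n/\varepsilon$ [13]. This scaling holds in sufficiently heavy traffic [6, 15], and simple batching gives $O(n\varepsilon^{-2}\log n)$ [9]. Shah, Tsitsiklis, and Zhong [14] improved on batching for uniform traffic with $\varepsilon\le 1/n$. They observed that service can begin once the accumulated arrivals are sufficiently *regular*, long before the batch is complete, and suggested that this idea might have other uses. It was refined in [18, 19], and most recently by Ameen and Wang [1], who obtain $O(n\varepsilon^{-1-\delta}\log(n/\varepsilon))$ under uniform traffic, for any fixed $\delta>0$. All of these batching policies depend on the structure of bipartite matchings. In particular, they use the fact that a backlog of at most $L$ packets per port can be cleared in $L$ slots.

In this paper, we show that regularity alone suffices, for every set of scheduling constraints. Roughly, we call a random batch regular if a fraction $1/C$ of it can be served without waste and at the correct average rates. We let $R(\nu)$ be the smallest product of $C$ and the expected size of such a batch. Our main result is that the total queue size is at most $R(\nu)/\varepsilon$, up to a factor $O(\log(2/\varepsilon))$. A standard batching policy must clear an entire batch with relative overhead $\varepsilon$, which takes batches of order $\varepsilon^{-2}$ slots even at a single port. Regularity is a much weaker requirement, and in our examples it holds after $O(\log(2/\varepsilon))$ slots.

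Deciding whether a batch is regular is a question about thresholds of random sets, so the theory around the Kahn–Kalai conjecture [3, 10, 11] applies. We use it to show that the mean delay is at most $1/\varepsilon$, up to logarithmic factors in $1/\varepsilon$, whenever the service rates can be realized by a random schedule with bounded *spread*. This condition can often be checked by counting. Our main example is the $r$-dimensional switch, in which a packet needs $r$ ports at once. For $r\ge3$, the clearing property fails and port constraints no longer describe the capacity region. We know of no earlier bound for this system that is linear in $n$ and nearly linear in $1/\varepsilon$. Table 1 summarizes the comparison.

**Table 1.** Orders of upper bounds on the expected total queue size. Here, $\Lambda=\log(2/\varepsilon)$, and $r$ and $\delta$ are fixed.

| Network and traffic | Earlier bounds | This work |
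|---|---|---|
| Any network, rates at most $\rho\nu$ | $N/\varepsilon$ | $R(\nu)\Lambda/\varepsilon$, with $R(\nu)\le N$ |
| The same, with $\nu$ being $\kappa$-spread | $N/\varepsilon$ | $\kappa^2(\sum_i\nu_i)\Lambda^3/\varepsilon$ |
| $n\times n$ switch, uniform | $n\varepsilon^{-1-\delta}\log(n/\varepsilon)$ [1]; $n/\varepsilon+n^3$ [15] | $n\Lambda^3/\varepsilon$ |
| $r$-dimensional switch, $r\ge 3$, uniform | $n^r/\varepsilon$ | $n\Lambda^3/\varepsilon$ |

The policy that we analyze is the oldest-cell-first policy of McKeown et al. [7]. It forms no batches and does not know the arrival rates. Batches enter only in the proof, where we search the waiting packets in such a way that the packets found have exactly the distribution of a regular batch. The search exposes a few packets and confines the rest to a small region. In this respect it resembles the container method [2, 12].

Two limitations should be kept in mind. Our bounds concern queue sizes and not computation, since the policy finds a maximum-weight schedule in every slot. Also, although the main theorem allows arbitrary arrival rates, the application to the $r$-dimensional switch assumes nearly uniform ones. We prove that some restriction on the rates is necessary when $r\ge4$.

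### 1.1. Organization

Section 2 defines the model, and Section 3 states the results. Section 4 collects the known facts that we use. We describe the policy in Section 5 and prove the main theorem in Section 6. Section 7 treats spread rate vectors and the $r$-dimensional switch. Section 8 proves the converse results, and Section 9 discusses what remains open.

## 2. Switched network model

There are $N$ queues, and time is slotted, with $\tau\in\{1,2,\ldots\}$. The set of *schedules* is a set $\mathcal S\subseteq\{0,1\}^N$ that contains the unit vectors and is closed under changing a 1 to a 0. Its convex hull $\mathcal K$ is the set of achievable service rates. If $x\in\mathcal K$ and $0\le x'\le x$, then $x'\in\mathcal K$. Vector inequalities are componentwise, $|x|$ stands for $\sum_i x_i$, and logarithms are natural unless a base is shown.

Let $Q_i(\tau)$ be the number of packets in queue $i$ at the beginning of slot $\tau$, with $Q_i(1)=0$. During the slot, a policy uses the past history to choose some $\sigma\in\mathcal S$, and one packet leaves each nonempty queue with $\sigma_i=1$. At the end of the slot, a packet arrives at queue $i$ with probability $\lambda_i$, independently across queues and slots. Our performance measure is
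$$\overline Q=\limsup_{T\to\infty}\frac1T\sum_{\tau=1}^T\mathbb E\big[|Q(\tau)|\big].$$
Throughout, $0<\rho<1$ and $\varepsilon=1-\rho$. For the upper bounds we assume that $\lambda\le\rho\nu$ for some $\nu\in\mathcal K$. Queues with $\nu_i=0$ receive no packets and can be deleted, so we take $\nu$ to be positive.

The *$r$-dimensional switch* has $r$ sides, with $n$ ports on each. There is one queue for every $v\in\{1,\ldots,n\}^r$, and its packets need port $v_l$ on side $l$, for $l=1,\ldots,r$. A set of queues is a schedule if no two of them share a port. The *load* of a port is the total arrival rate of the queues that use it. The case $r=2$ is the input-queued switch.

## 3. Main Results

A *batch* is a random vector $X=(X_1,\ldots,X_N)$ with independent binomial components. We denote the parameters of $X_i$ by $m_i\ge1$ and $p_i\in(0,1]$, and its mean by $b_i=m_ip_i$.

**Definition 3.1.** Let $C$ be a positive integer. A batch $X$ is *$C$-regular for $\nu$* if there is a function $x(\cdot)$, with values in $\mathcal K$, such that
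$$\mathbb E[x(X)]=\nu\qquad\text{and}\qquad x_i(X)\le \frac{C\nu_i}{b_i}X_i,\quad\text{for all }i. \tag{1}$$
We let $R(\nu)$ be the infimum of $C\sum_i b_i$ over all $C$ and all batches that are $C$-regular for $\nu$.

For example, let $X$ consist of $w$ slots of arrivals at rates $\nu$. The inequality in (1) then reads $(w/C)\,x(X)\le X$. Thus, the batch can feed $w/C$ slots of fractional service whose average rate is $\nu$. Nothing is required of the remaining packets, and most components of $X$ may be zero. The deterministic batch $X=(1,\ldots,1)$ is 1-regular, so $R(\nu)\le N$.

**Theorem 3.2.** *Consider a switched network with independent Bernoulli arrivals at rates $\lambda\le\rho\nu$, where $\nu\in\mathcal K$. Under the oldest-cell-first policy,*
$$\frac1T\sum_{\tau=1}^T\mathbb E\big[|Q(\tau)|\big]\le\frac{2R(\nu)}{1-\rho}\Big(19+\log\frac1{1-\rho}\Big),\qquad\text{for all }T.$$

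The same bound holds in steady state. It also holds at every individual time if the policy is initialized with dummy packets (see Section 6.4).

We say that $\nu$ is *$\kappa$-spread* if it is the mean of a random schedule $\sigma$ that satisfies
$$\mathbb P(\sigma_i=1\text{ for all }i\in F)\le\prod_{i\in F}(\kappa\nu_i),\qquad\text{for every set }F\text{ of queues}. \tag{2}$$
This is the notion of [16, 3], normalized by the marginals. Taking $F$ to be a singleton shows that $\kappa\ge1$.

**Theorem 3.3.** *Suppose that $\lambda\le\rho\nu$ and that $\nu$ is $\kappa$-spread. Under the oldest-cell-first policy,*
$$\overline Q\le c\,\frac{\kappa^2|\nu|}{1-\rho}\log^3\frac2{1-\rho},$$
*where $c$ is an absolute constant.*

If $\lambda=\rho\nu$ and $\rho\ge1/2$, Little's law turns this into a mean delay of $O(\kappa^2\varepsilon^{-1}\log^3(2/\varepsilon))$, whatever the size of the network.

**Corollary 3.4.** *Consider the $r$-dimensional switch, with $r\ge2$ and $n\ge3$. Suppose that every port has load $\rho$, and that every arrival rate is within a factor $1\pm3^{-r}/16$ of $\rho/n^{r-1}$. Then, every policy has $\overline Q\ge\rho^2n/(4(1-\rho))$, and the oldest-cell-first policy has*
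$$\overline Q\le c\,e^{2r}\frac{n}{1-\rho}\log^3\frac2{1-\rho},$$
*where $c$ is an absolute constant.*

Our last theorem describes the extent to which these results can be improved.

**Theorem 3.5.**

*(a) For all integers $g\ge1$ and $m\ge2$, there is a network with $N=2gm$ queues and a $\sqrt m$-spread vector $\nu$ with $|\nu|=2g$, such that for $\lambda=\rho\nu$ and $\rho\ge16/17$, every policy has $\overline Q\ge\rho N/(1024(1-\rho))$.*

*(b) Let $r\ge4$, $n\ge2r$, and $1-\rho\le1/(32n)$. The $r$-dimensional switch has a vector $\nu\in\mathcal K$ such that for $\lambda=\rho\nu$, every policy has $\overline Q\ge c_rn^{r-2}/(1-\rho)$, where $c_r>0$ depends only on $r$.*

*(c) Consider any network with positive arrival rates $\lambda$. Suppose that some policy has mean delay at most $d$ at every queue, in the sense that $\limsup_{T}T^{-1}\sum_{\tau\le T}\mathbb E[Q_i(\tau)]\le d\lambda_i$ for all $i$. Then, $R((1-\eta)\lambda)\le16d|\lambda|/\eta$ for all $\eta\in(0,1/2]$.*

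In part (a), we have $N=\kappa^2|\nu|\ge R(\nu)$. Hence, as functions of their parameters, the bounds in Theorems 3.2 and 3.3 are optimal up to the logarithmic factors. By part (b), for $r\ge4$, Corollary 3.4 cannot follow from any bound that depends only on $\mathcal S$ and $\rho$. Part (c) says that small delays at all queues are possible only if small regular batches exist at slightly lower rates.

## 4. Preliminaries

**The Sharp Selector Theorem.** Let $V$ be a finite set and let $q\in(0,1)$. A family $\mathcal F$ of subsets of $V$ is *$q$-small* if there is a family $\mathcal G$, with $\sum_{G\in\mathcal G}q^{|G|}\le1/2$, such that every member of $\mathcal F$ contains a member of $\mathcal G$. We use the following strengthening of the Kahn–Kalai conjecture, due to Pham (Theorem 1.4 in [11]).

**Theorem 4.1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\mathcal F$ be a family that is not $q$-small. For each $F\in\mathcal F$, let $\alpha_F$ be a probability distribution on $F$. Let $s$ be a positive integer with $c_0sq\le1$, and let $V'$ contain each element of $V$ independently with probability $c_0sq$. Then, with probability at least $1-2^{-s-1}$,*
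$$\max_{F\in\mathcal F}\alpha_F(F\cap V')\ge1-2^{-s}.$$

**The Single-Server Queue.** Let $Z(1)=0$ and $Z(\tau+1)=(Z(\tau)-1)^++A(\tau)$, where the $A(\tau)$ are i.i.d., bounded, nonnegative integers with mean $\rho$. The discrete Pollaczek–Khinchine formula states that
$$\lim_{\tau\to\infty}\mathbb E[Z(\tau)]=\rho+\frac{\mathbb E[A(1)(A(1)-1)]}{2(1-\rho)}. \tag{3}$$

**Differences of Binomials.** Let $A$ and $A'$ be independent and binomial with parameters $T$ and $\theta$, where $\theta\le1/2$ and $\theta T\ge1$. Then,
$$\mathbb E|A-A'|\ge\tfrac12\sqrt{\theta T}. \tag{4}$$
Indeed, $A-A'$ has variance $v=2T\theta(1-\theta)\ge\theta T$ and fourth moment at most $3v^2+v\le4v^2$. Hölder's inequality gives $v^3\le(\mathbb E|A-A'|)^2\cdot4v^2$.

## 5. Policy Description

A packet that arrives at the end of slot $t$ has *age* $\tau-t$ during slot $\tau$. If a packet of age $a$ is waiting in queue $i$, we say that it *occupies the cell* $(i,a)$. A set of cells is *feasible* if its members belong to distinct queues and these queues form a schedule. Its *weight* is the sum of the ages. We fix a strict ranking of the feasible sets in which a larger weight implies a higher rank.

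In every slot, the *oldest-cell-first policy* serves the highest-ranked feasible set of occupied cells.

Let $Y_\tau$ be the set of occupied cells at the beginning of slot $\tau$, so that $|Y_\tau|=|Q(\tau)|$. Let $W_i$ be the age of the oldest packet in queue $i$ at that time, with $W_i=0$ if the queue is empty. The weight served in slot $\tau$ is
$$h(Y_\tau)=\max_{\sigma\in\mathcal S}\sum_i\sigma_iW_i=\max_{x\in\mathcal K}\sum_ix_iW_i. \tag{5}$$
A packet served at age $a$ has been present at the beginning of exactly $a$ slots. Therefore, on every sample path,
$$\sum_{\tau=1}^Th(Y_\tau)\le\sum_{\tau=1}^T|Y_\tau|. \tag{6}$$

## 6. Policy Analysis

We fix a batch that is $C$-regular for $\nu$, and let $B=\sum_ib_i$. We also fix a time $\tau$, and write $Y=Y_\tau$ and $H=\mathbb E[h(Y)]$. Our goal is the inequality
$$\mathbb E|Y|\le\Big(1-\frac\varepsilon2\Big)H+CB\Big(19+\log\frac1\varepsilon\Big), \tag{7}$$
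which we will then combine with (6). If $H=0$, then $Y$ is empty almost surely, so we assume that $H>0$.

We imagine an observer who knows the distribution of $Y$ and *opens* cells one at a time to learn whether they are occupied. The observer may use independent coin tosses. Within each queue, cells are opened in order of decreasing age. The unopened cells of queue $i$ are therefore $(i,1),\ldots,(i,z_i)$, for some *frontier* $z_i\ge0$. The frontier starts at $\tau-1$ and never increases. The argument has four steps.

(a) An unopened cell of queue $i$ is occupied with probability at most $\lambda_i$ (Lemmas 6.1 and 6.2).

(b) The observer can arrange for the packets found in one *round* to be distributed as the regular batch. These packets support a fractional schedule whose expected weight is at most $H$. This forces the frontier to move (Lemma 6.3).

(c) A suitable sequence of rounds brings $\mathbb E\sum_i\nu_iz_i$ down to nearly $H$, while finding few packets (Lemma 6.4).

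(d) The expected number of packets not found is then at most about $\rho H$, which gives (7).

### 6.1. Unopened cells hold few packets

The first lemma is the only place where the past decisions of the policy matter. Its proof is a deletion argument, of the kind used for the sampling lemma in [4].

**Lemma 6.1.** *For every cell $\gamma=(i,a)$, we have $\mathbb P\big(\gamma\in Y\mid Y\setminus\{\gamma\}\big)\le\lambda_i$.*

*Proof.* Label each packet by its queue and by the age that it would have in slot $\tau$. Let $\omega$ be the set of all packets that arrived before slot $\tau$. Then, $Y=Y(\omega)$ is a function of $\omega$.

Suppose that $\gamma\in Y(\omega)$, so that this packet was not served before slot $\tau$. If we delete it from $\omega$, every earlier decision stays the same. This follows by induction on the slots: the highest-ranked feasible set did not contain the packet, so it is still available and still ranked highest. Hence, $Y(\omega\setminus\{\gamma\})=Y(\omega)\setminus\{\gamma\}$.

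Fix a set $F$ of cells with $\gamma\notin F$. The map $\omega\mapsto\omega\setminus\{\gamma\}$ is an injection from the event $\{Y=F\cup\{\gamma\}\}$ into the event $\{Y=F\}$. On its domain, $(1-\lambda_i)\mathbb P(\omega)=\lambda_i\mathbb P(\omega\setminus\{\gamma\})$. It follows that
$$(1-\lambda_i)\,\mathbb P(Y=F\cup\{\gamma\})\le\lambda_i\,\mathbb P(Y=F),$$
which is the claim. ∎

**Lemma 6.2.** *Suppose that a search finds $D$ packets and ends with frontier $z$. Then,*
$$\mathbb E|Y|\le\mathbb E[D]+\mathbb E\Big[\sum_i\lambda_iz_i\Big].$$

*Proof.* Until a cell $\gamma=(i,a)$ is opened, the search does not depend on its content. The event that $\gamma$ is never opened is therefore determined by $Y\setminus\{\gamma\}$ and the coin tosses. By Lemma 6.1,
$$\mathbb P(\gamma\in Y,\ \gamma\text{ is never opened})\le\lambda_i\,\mathbb P(\gamma\text{ is never opened}).$$
Summing over all cells gives the result. ∎

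### 6.2. Probes and rounds

We add to each queue a fictitious cell of age 0. It is always occupied, may be opened any number of times, and does not count as a packet.

A *probe* of queue $i$ is the following operation. For $0\le a\le z_i$, let $\pi(a)$ be the probability that at least one of the cells $(i,a),\ldots,(i,z_i)$ is occupied, given the history of the search. Thus, $\pi(0)=1$. Set $\pi(z_i+1)=0$, and let $\ell$ be the largest $a$ for which $\pi(a)\ge p_i$. We open the cells of ages $z_i,z_i-1,\ldots,\ell+1$ in turn, and stop at the first occupied one. If there is none, we open the cell of age $\ell$ with probability
$$\frac{p_i-\pi(\ell+1)}{\pi(\ell)-\pi(\ell+1)}.$$

Let $I=1$ if the probe opens an occupied cell, and $I=0$ otherwise. The *mark* $M$ of the probe is the age of that cell if $I=1$, and is $\ell$ if $I=0$. After the probe, we have $z_i\le M$.

Conditionally on the history before the probe, and for any nonincreasing function $\phi$ determined by that history,
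$$\mathbb P(I=1)=p_i,\qquad\mathbb E[I\phi(M)]\le p_i\,\mathbb E[\phi(M)]. \tag{8}$$
The equality holds by construction. For the inequality, note that $M\ge\ell$, so $\mathbb E[I\phi(M)]\le p_i\phi(\ell)$. Since $M=\ell$ when $I=0$,
$$p_i\mathbb E[\phi(M)]=p_i\mathbb E[I\phi(M)]+(1-p_i)p_i\phi(\ell)\ge\mathbb E[I\phi(M)].$$

A *profile* is a collection of nondecreasing functions $\psi_i$ that satisfy $0\le\psi_i(a)\le a$. In a *round* with this profile, queue $i$ is *active* if $\psi_i(z_i)>0$ at the start of the round. We go through the active queues in order, and probe queue $i$ exactly $m_i$ times. The *potential* of the profile, at a given point of the search, is
$$\Psi=\mathbb E\Big[\sum_i\nu_i\psi_i(z_i)\Big].$$

**Lemma 6.3.** *Let $\Psi$ and $\Psi'$ be the potentials before and after a round. Then,*
$$\Psi'-H\le\Big(1-\frac1C\Big)(\Psi-H).$$
*The expected number of packets found in the round is at most $\sum_ib_i\,\mathbb P(i\text{ is active})$.*

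*Proof.* The second statement follows from the equality in (8).

For the first, we condition on the history at the start of the round. Let $y_i=\psi_i(z_i)$ at that time. Let $z'$ be the frontier after the round, and set $\Delta_i=y_i-\psi_i(z_i')\ge0$. Let $I_{ij}$ and $M_{ij}$ describe the $j$th probe of an active queue $i$, and set $\Delta_{ij}=y_i-\psi_i(M_{ij})$. Since $z_i'\le M_{ij}\le z_i$, we have $0\le\Delta_{ij}\le\Delta_i$. Applying (8) with $\phi=y_i-\psi_i$, we obtain
$$\mathbb E\Big[\sum_{j}I_{ij}\Delta_{ij}\Big]\le m_ip_i\,\mathbb E[\Delta_i]=b_i\,\mathbb E[\Delta_i]. \tag{9}$$

Each $I_{ij}$ equals 1 with probability $p_i$, given everything that precedes it. The $I_{ij}$ are therefore independent. Let $X_i=\sum_jI_{ij}$ for the active queues. For the other queues, let the $X_i$ be independent binomials with parameters $m_i$ and $p_i$, which play no role in the search. Then, $X$ is distributed as the regular batch. Let $x=x(X)$ be as in (1).

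If $I_{ij}=1$, then $W_i\ge M_{ij}\ge\psi_i(M_{ij})=y_i-\Delta_{ij}$. For an active queue with $X_i>0$, we average this inequality over the successful probes and use $x_i/X_i\le C\nu_i/b_i$. This gives
$$x_iW_i\ge x_iy_i-\frac{C\nu_i}{b_i}\sum_jI_{ij}\Delta_{ij}. \tag{10}$$
Inequality (10) also holds if $X_i=0$, because then $x_i=0$. It holds for inactive queues as well, because then $y_i=0$ and the sum is empty.

Since $x\in\mathcal K$, Eq. (5) gives $h(Y)\ge\sum_ix_iW_i$. We sum (10) over $i$, and use (9) and $\mathbb E[x]=\nu$. Still conditionally, we obtain
$$\mathbb E[h(Y)]\ge\sum_i\nu_iy_i-C\sum_i\nu_i\,\mathbb E[\Delta_i].$$
Removing the conditioning yields $H\ge\Psi-C(\Psi-\Psi')$, which is the desired inequality. ∎

A *block* consists of $2C$ consecutive rounds with the same profile. Since $3(1-1/C)^{2C}\le3e^{-2}<1$, Lemma 6.3 has the following consequence:
$$\text{if }\Psi\le4H\text{ before a block, then }\Psi\le2H\text{ after it.} \tag{11}$$

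### 6.3. The three phases of the search

If we used the profile $\psi_i(a)=a$ from the start, the number of rounds would depend on the initial frontier. We avoid this with two preliminary phases, in most of which only a small part of the batch is active.

**Lemma 6.4.** *There is a search for which*
$$\mathbb E[D]\le CB\Big(19+\log\frac1\varepsilon\Big)\qquad\text{and}\qquad\mathbb E\Big[\sum_i\nu_iz_i\Big]\le\Big(1+\frac\varepsilon2\Big)H.$$

*Proof.* Let $w_i=b_i/\nu_i$ and $u_k=2^kH/B$. Choose $k^*\ge1$ so that $u_{k^*}w_i\ge\tau$ for all $i$. At any point of the search, define
$$\Phi_k=\sum_ib_i\,\mathbb P(z_i>u_kw_i),\qquad V_k=\mathbb E\Big[\sum_i\nu_i(z_i-u_kw_i)^+\Big].$$
These quantities can only decrease as the search proceeds. Initially, $u_0\Phi_0\le H$ and $V_{k^*}=0$.

*Phase 1.* For $k=1,\ldots,k^*$, we run a block with the profile $\psi_i(a)=u_kw_i\mathbf 1_{\{a>u_kw_i\}}$. Its potential is $u_k\Phi_k$. We claim that after this block,
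$$u_k\Phi_k\le2H. \tag{12}$$
Inequality (12) holds initially for $k=0$. If it holds for $k-1$, then before block $k$ we have $u_k\Phi_k\le2u_{k-1}\Phi_{k-1}\le4H$, and (11) gives (12).

Each round of block $k$ finds at most $\Phi_k\le4H/u_k=4B\,2^{-k}$ packets in expectation. The total for this phase is at most $8CB$.

*Phase 2.* For $k=k^*-1,\ldots,0$, we run a block with the profile $\psi_i(a)=(a-u_kw_i)^+$. Its potential is $V_k$. We claim that $V_k\le2H$ after this block. By induction and (12), before the block we have
$$V_k\le V_{k+1}+(u_{k+1}-u_k)\Phi_k=V_{k+1}+u_k\Phi_k\le4H,$$
and the claim follows from (11).

By (12), each round of this block finds at most $\Phi_k\le2B\,2^{-k}$ packets in expectation. The total for this phase is again at most $8CB$. At its end,
$$\mathbb E\Big[\sum_i\nu_iz_i\Big]\le V_0+u_0B\le3H.$$

*Phase 3.* We run $\lceil C\log(4/\varepsilon)\rceil$ rounds with the profile $\psi_i(a)=a$. By Lemma 6.3, the potential then exceeds $H$ by at most $2H\cdot\varepsilon/4$. Each round finds at most $B$ packets in expectation.

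Adding the three phases, we get $\mathbb E[D]\le CB(17+\log(4/\varepsilon))\le CB(19+\log(1/\varepsilon))$. ∎

### 6.4. Completing the queue size bound

Since $\lambda\le\rho\nu$ and $\rho(1+\varepsilon/2)\le1-\varepsilon/2$, Lemmas 6.2 and 6.4 imply (7), for every $\tau$. We sum (7) over $\tau=1,\ldots,T$ and use (6), to obtain
$$\frac\varepsilon2\sum_{\tau=1}^T\mathbb E|Y_\tau|\le T\,CB\Big(19+\log\frac1\varepsilon\Big).$$
Taking the infimum over regular batches proves Theorem 3.2.

We now justify the remark after the theorem. The process $Y_\tau$ is a Markov chain on a countable set. From a state with at most $k$ packets, it is empty $k$ slots later with probability at least $\prod_i(1-\lambda_i)^k$. Together with Theorem 3.2 and Markov's inequality, this shows that the empty state has a positive long-run frequency. The chain is therefore positive recurrent on the states reachable from the empty one. By Fatou's lemma, its stationary mean obeys the bound of the theorem. If we start with dummy packets drawn from the stationary distribution, and treat them as real, the bound holds at every time.

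## 7. Spread Rate Vectors

### 7.1. Spread vectors have small regular batches

**Lemma 7.1.** *If $\nu$ is $\kappa$-spread and $s$ is a positive integer, then $R((1-2^{-s})\nu)\le10c_0^2s^2\kappa^2|\nu|$.*

*Proof.* Let $\nu'=(1-2^{-s})\nu$. Let $X$ be the batch with $m_i=1$ and $p_i=\min\{1,2c_0s\kappa\nu_i\}$. For a vector $y\ge0$, define
$$g_y(X)=\max\{y\cdot\sigma:\ \sigma\in\mathcal S,\ \sigma\le X\}.$$
We first show that
$$\mathbb E[g_y(X)]\ge y\cdot\nu'. \tag{13}$$

We may assume that $y\cdot\nu>0$. Fix $\theta\in(0,y\cdot\nu)$. Choose $q>0$ with $c_0sq<1$ and $q\le\min_i\kappa\nu_i$, and let $t_i=\lceil\kappa\nu_i/q\rceil\le2\kappa\nu_i/q$. For a large integer $L$, let
$$V=\{(l,i,j):\ 1\le l\le L,\ 1\le i\le N,\ 1\le j\le t_i\},$$
and give the element $(l,i,j)$ the weight $y_i$.

Draw independent copies $\sigma^1,\ldots,\sigma^L$ of the random schedule in (2). Form a set $\Sigma\subseteq V$ by including, whenever $\sigma_i^l=1$, one element $(l,i,j)$, with $j$ uniform and independent of everything else. By (2), $\mathbb P(G\subseteq\Sigma)\le q^{|G|}$ for every $G\subseteq V$.

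Let $\mathcal F$ be the family of possible values of $\Sigma$ that have weight at least $L\theta$. For large $L$, the law of large numbers gives $\mathbb P(\Sigma\in\mathcal F)>1/2$. If every member of $\mathcal F$ contains a member of $\mathcal G$, the union bound then gives $\sum_{G\in\mathcal G}q^{|G|}>1/2$. Thus, $\mathcal F$ is not $q$-small.

We apply Theorem 4.1, with $\alpha_F$ proportional to the weights. Let $\tilde X_i^l=1$ if $V'$ contains some element $(l,i,j)$, and let $\tilde X_i^l=0$ otherwise. These variables are independent, with means at most $\min\{1,c_0sqt_i\}\le p_i$. Since subsets of schedules are schedules, with probability at least $3/4$ we have
$$\sum_{l=1}^Lg_y(\tilde X^l)\ge(1-2^{-s})L\theta.$$
Letting $L\to\infty$ shows that $\mathbb E[g_y(\tilde X^1)]\ge(1-2^{-s})\theta$. The function $g_y$ is nondecreasing, so the same bound holds for $X$. Letting $\theta\uparrow y\cdot\nu$ proves (13).

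Now let $\mathcal M$ be the set of vectors $\mathbb E[x(X)]$, over all functions with $x(X)\in\mathcal K$ and $x(X)\le X$. This set is compact and convex, and is closed under decreasing components within the nonnegative orthant. If $\nu'\notin\mathcal M$, some $y\ge0$ would therefore satisfy $y\cdot\nu'>\max_{u\in\mathcal M}y\cdot u\ge\mathbb E[g_y(X)]$, contradicting (13). Hence, $\nu'\in\mathcal M$.

Finally, let $C=\lceil4c_0s\kappa\rceil\le5c_0s\kappa$. Since $\nu_i'\ge\nu_i/2$, we have $C\nu_i'/p_i\ge1$. Thus, $X$ is $C$-regular for $\nu'$, and $C\sum_ip_i\le10c_0^2s^2\kappa^2|\nu|$. ∎

To prove Theorem 3.3, take $s=\lceil\log_2(2/\varepsilon)\rceil$. Then, $\lambda\le(1-\varepsilon)\nu\le(1-\varepsilon/2)\nu'$. We apply Theorem 3.2 with the vector $\nu'$ and the load factor $1-\varepsilon/2$, and use Lemma 7.1.

### 7.2. The $r$-dimensional switch

A *perfect matching* is a schedule that uses every port. A uniformly random perfect matching contains each queue with probability $n^{1-r}$. As in [3], it contains $k$ given queues with probability at most
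$$\Big(\frac{(n-k)!}{n!}\Big)^{r-1}\le\big(e^{r-1}n^{1-r}\big)^k \tag{14}$$
when $k\le n$, and with probability zero otherwise. The uniform vector is therefore $e^{r-1}$-spread. The next lemma extends this to a neighborhood whose relative size does not depend on $n$.

**Lemma 7.2.** *Let $n\ge3$. Suppose that $\nu$ gives every port a load of 1, and that $|n^{r-1}\nu_v-1|\le3^{-r}/16$ for all $v$. Then, $\nu$ is $4e^{r-1}$-spread.*

*Proof.* Let $f(v)=n^{r-1}\nu_v-1$, and consider its Hoeffding decomposition $f=\sum_{U\subseteq\{1,\ldots,r\}}f_U$. The function $f_U$ depends only on the coordinates in $U$, averages to zero in each of them, and satisfies $\|f_U\|_\infty\le2^{|U|}\|f\|_\infty$. The assumption on port loads means that $f_U=0$ when $|U|\le1$.

Let $g$ be a function on queues with $\|g\|_\infty\le1/4$. Draw a uniform perfect matching and split its queues into pairs uniformly at random, leaving one out if $n$ is odd. The ports of a pair span a *cube* of $2^r$ queues, which form $2^{r-1}$ antipodal pairs. Given the cubes, the pairs used by the matching are independent, and each is uniform among the antipodal pairs of its cube.

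We now resample these pairs independently. In each cube, we choose the antipodal pair $\{v,v'\}$ with probability
$$2^{1-r}\big(1+g(v)+g(v')-2\bar g\big),$$
where $\bar g$ is the average of $g$ over the cube. The factor in parentheses lies in $[0,2]$ and averages to 1. Consequently, the new matching contains $k$ given queues with probability at most $2^k$ times the bound in (14). It contains a given queue $v$ with probability
$$n^{1-r}\Big(1+\beta\,\mathbb E\big[g(v)+g(v')-2\bar g\big]\Big), \tag{15}$$
where $\beta=2\lfloor n/2\rfloor/n\ge2/3$, and the coordinates $v_l'$ are independent and uniform over the values different from $v_l$.

Replacing $v_l$ by $v_l'$, for some $l\in U$, multiplies the expectation of $f_U$ by $\alpha=-1/(n-1)$. Hence, when $g$ is replaced by $f_U$, the term $\beta\,\mathbb E[\cdots]$ in (15) equals $\mu_{|U|}f_U(v)$, where
$$\mu_k=\beta\Big(1+\alpha^k-2\Big(\frac{1+\alpha}2\Big)^k\Big)\ge\frac23\Big(1-\frac18-\frac12\Big)=\frac14,\qquad k\ge2.$$
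Take $g=\sum_{|U|\ge2}f_U/\mu_{|U|}$. Then, $\|g\|_\infty\le4\cdot3^r\|f\|_\infty\le1/4$, and by linearity (15) equals $\nu_v$. Since $\nu_v\ge n^{1-r}/2$, condition (2) holds with $\kappa=4e^{r-1}$. ∎

The upper bound in Corollary 3.4 follows from Lemma 7.2 and Theorem 3.3, with $\nu=\lambda/\rho$.

For the lower bound, consider a port on the first side. Under any policy, its backlog is at least that of a single-server queue with the same arrivals. The number $A$ of arrivals in a slot satisfies $\mathbb E[A(A-1)]\ge\rho^2(1-\max_v\nu_v)\ge\rho^2/2$. We apply (3) and add over the $n$ ports of that side.

Other constructions of spread measures can be used in the same way. For example, let the queues be the triples in $\{1,\ldots,n\}^3$, with two triples in conflict when they agree in two positions. The largest schedules are Latin squares. For large $n$, Jain and Pham [5] construct a random Latin square that contains any $k$ given triples with probability at most $(O(1)/n)^k$. Permuting its symbols at random makes its mean uniform. At arrival rates $\rho/n$, Theorem 3.3 then gives $\overline Q=O(n^2\varepsilon^{-1}\log^3(2/\varepsilon))$ for these $n^3$ queues.

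## 8. Converse Results

### 8.1. Queues that must be served in pairs

Parts (a) and (b) of Theorem 3.5 follow from a single lemma. In it, a port is any resource that can be used by at most one departing packet per slot. A pair of queues is *split* in a slot if a packet departs from exactly one of the two.

**Lemma 8.1.** *Suppose that a network has $J$ designated ports, each with load $\rho$, and that each packet uses at most $r$ of them. Suppose that it has $P$ disjoint pairs of queues, all with arrival rate $\theta\le1/2$. Assume that in every slot, the number of split pairs is at most twice the number of idle designated ports. If $\varepsilon\le P\theta/(8J)$, then every policy has*
$$\overline Q\ge\frac{P^2\theta}{128(r+1)J\varepsilon}.$$

*Proof.* Consider the slots $\tau,\ldots,\tau+T-1$. The arrivals during these slots bring an expected $J\rho T$ units of work to the designated ports. The expected number of idle port-slots is therefore at most $J\varepsilon T+r\,\mathbb E|Q(\tau+T)|$.

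For each pair, the absolute difference of the two arrival counts is at most the number of slots in which the pair is split, plus the contents of its two queues at times $\tau$ and $\tau+T$. We sum over the pairs, use (4), and average over $\tau$. For $\theta T\ge1$, this gives
$$\frac P2\sqrt{\theta T}\le2J\varepsilon T+(2r+2)\overline Q.$$
Let $T_0=P^2\theta/(8J\varepsilon)^2$ and $T=\lceil T_0\rceil$. Our assumptions give $\theta T_0\ge1$, so $T_0\ge2$ and $T\le3T_0/2$. Hence,
$$(2r+2)\overline Q\ge\Big(\frac1{16}-\frac3{64}\Big)\frac{P^2\theta}{J\varepsilon}=\frac{P^2\theta}{64J\varepsilon}.\qquad∎$$

*Proof of Theorem 3.5(a).* Take $g$ groups, each consisting of $m$ pairs of queues. In each group, a schedule selects one pair and may serve either or both of its queues. Selecting the pairs uniformly and independently, and serving both queues, shows that the vector with $\nu_i=1/m$ is $\sqrt m$-spread.

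Give each group two ports, one used by the first members of its pairs and one by the second members. A split pair leaves one of them idle. Lemma 8.1 applies with $P=gm$, $\theta=\rho/m$, $J=2g$, and $r=1$. ∎

*Proof of Theorem 3.5(b).* Let $m=\lfloor(n-2)/(r-1)\rfloor\ge2$. Choose queues $f_{l,a}$, for $1\le l\le r-1$ and $1\le a\le m$, no two of which share a port. Let $y_{l,a}$ be the port of $f_{l,a}$ on side $l$. Let $y'_{l,a}$ be its port on side $l+1$, or on side 1 if $l=r-1$. Choose two further ports, $o$ and $o'$, on side $r$.

For each $\mathbf a\in\{1,\ldots,m\}^{r-1}$, define a pair of queues by listing their ports:
$$v_{\mathbf a}=\{y_{1,a_1},\ldots,y_{r-1,a_{r-1}},o\},\qquad v'_{\mathbf a}=\{y'_{1,a_1},\ldots,y'_{r-1,a_{r-1}},o'\}.$$
These two queues, together with all $f_{l,a}$ for which $a\ne a_l$, form a schedule. Let $\nu$ be the average of these schedules. All other queues receive no traffic. We designate the ports $o$, $o'$, $y_{l,a}$, and $y'_{l,a}$. There are $J\le2n$ of them, and each has load $\rho$.

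Suppose that no designated port is idle in some slot. Then, some $v_{\mathbf a}$ and some $v'_{\mathbf a'}$ are served. The queue $f_{l,a_l}$ conflicts with $v_{\mathbf a}$, so the port $y'_{l,a_l}$ must be used by $v'_{\mathbf a'}$. This holds for every $l$, so $\mathbf a'=\mathbf a$ and no pair is split. In any other slot, at most two pairs are split, because of the ports $o$ and $o'$.

Lemma 8.1 applies with $P=m^{r-1}$ and $\theta=\rho/P$, since $\varepsilon\le1/(32n)\le\rho/(8J)$. It gives $\overline Q\ge m^{r-1}/(512(r+1)n\varepsilon)$. ∎

### 8.2. Small delays imply regular batches

*Proof of Theorem 3.5(c).* Every packet is present at the beginning of at least one slot, so $d\ge1$. Let $L=\lceil d/\eta\rceil\le2d/\eta$. Call a packet *prompt* if it is served at an age of at most $L$. Every other packet is present for at least $L$ slots. Therefore, prompt packets leave queue $i$ at a long-run expected rate of at least $\lambda_i-d\lambda_i/L\ge(1-\eta)\lambda_i$.

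Divide time into frames of $L$ slots. For $k\ge2$, let $X^k$ count the arrivals in frames $k-1$ and $k$, and let $S^k$ count the prompt departures in frame $k$. Then, $S^k\le X^k$ and $S^k/L\in\mathcal K$. Every $X^k$ is distributed as the same batch $X$, with $b_i=2L\lambda_i$.

Let $x^k(u)=\mathbb E[S^k/L\mid X^k=u]$, and let $x$ be a limit point of the Cesàro averages of these functions. Then, $x(X)\in\mathcal K$, $x(X)\le X/L$, and $\mathbb E[x(X)]\ge(1-\eta)\lambda$. We scale the components of $x$ down so that the last inequality becomes an equality. Since $1/L\le4(1-\eta)\lambda_i/b_i$, the batch is 4-regular for $(1-\eta)\lambda$. Hence, $R((1-\eta)\lambda)\le8L|\lambda|\le16d|\lambda|/\eta$. ∎

## 9. Discussion

We have bounded the queue size of an arbitrary single-hop switched network, with independent Bernoulli arrivals, by the size of a regular batch divided by $1-\rho$, up to a logarithmic factor. This reduces a dynamic question to a static one about sparse random sets. It also shows that, under nearly uniform traffic, the $n/(1-\rho)$ scaling holds up to logarithms in every fixed dimension, without the structure of bipartite matchings.

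Several questions remain open. First, we do not know whether the logarithmic factors are needed. One of the three in Corollary 3.4 comes from the last phase of the search, and the other two come from Lemma 7.1.

Second, Theorem 3.2 is nearly optimal as a function of $R(\nu)$ and $\rho$, but it is not tight for every network. For instance, if all queues can be served at once, the queue size stays bounded as $\rho\to1$. A static quantity that determines the optimal queue size of every network, at every load, would have to account for such cases.

Third, Lemma 6.1 uses the independence of the arrivals. It also uses the fact that the policy picks the best available set in a fixed ranking, a property that approximation algorithms generally lack. We do not know whether a polynomial-time policy can achieve a queue size close to $n/(1-\rho)$ in the three-dimensional switch.
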